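# VARIABLE SCREENING FOR SPARSE SINGLE INDEX MODELS WITH INDEPENDENT NON-NORMAL REGRESSORS: SHARP STATISTICAL QUERY EXPONENTS

Claude

*Autonomous unpublished manuscript*

We study a single index model with $d$ independent and identically distributed regressors, of which $s$ are active with coefficients of comparable size. The response law is smooth and fixed, and $s$ grows. For normal regressors, statistical query algorithms are known to need about $s^k$ observations, where the Hermite order $k$ of the response can be arbitrarily large. We determine the exponent for every standardized regressor law with infinite support that has either all moments ($\alpha=\infty$) or Pareto tails of index $\alpha>2$. It equals
$$\kappa=\min\Big\{\frac\alpha2,\ \min_i\Big(i-2\Big\lfloor\frac{i-1}{r}\Big\rfloor\Big)\Big\},$$
where $i$ runs over the Hermite orders present in the response and $r$ is the order of the first non-normal cumulant. A rank statistic, computed one regressor at a time, recovers the active set from $O(s^\kappa\log d)$ observations. For odd $r$, this requires that the $r$th powers of the coefficients do not cancel. Conversely, if $s^2\le d^{1-\delta}$ and the response density satisfies an integrability condition, algorithms making polynomially many statistical queries need sample size of order $s^\kappa$, up to a logarithm in one boundary case. We also give an explicit index estimator for known regressor laws with a sub-exponential score, and extend the heavy-tail upper bound to a class of dependent regressors and to infinite variance.

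## 1. INTRODUCTION

The single index model lets a response depend nonlinearly on many regressors through one linear combination (Ichimura, 1993). When few of the regressors matter, penalized methods can estimate that combination (Radchenko, 2015). When their number $d$ is extremely large, one first applies a cheap screening step (Fan and Lv, 2008; Fan, Feng, and Song, 2011; Mai and Zou, 2015).

Dong and Tu (2024) pursue both steps for regressors that may be unbounded. They expand the link in Hermite polynomials, allow many of its coefficients to vanish, and let the number $s$ of active regressors grow. Their screening theory, however, asks for a sample size exponential in $s$ (their Assumption 4.3(b)). Their estimator also treats unboundedness as an obstacle, and damps large regressor values with a Gaussian weight. Two questions remain. How many observations does a computationally feasible procedure need? How does that number depend on the law of the regressors?

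The closest work answers the first question for normal regressors. Damian et al. (2024) introduced the generative exponent $k$, the lowest Hermite order that survives in some transformation of the response, and found the threshold $d^{\max(1,k/2)}$ for a dense index. Chen et al. (2025) obtained $s^k$, up to logarithms, for $s=o(\sqrt d)$. Both papers give lower bounds for statistical query algorithms. Beyond normality, there are results for spherical or nearly normal designs (Bruna, Pillaud-Vivien, and Zweig, 2023; Joshi et al., 2025), and for independent regressors with $s$ fixed (Joshi, Misiakiewicz, and Srebro, 2024). I am not aware of a sharp exponent for general independent regressors and growing $s$.

In that setting the index is asymptotically normal, so one might expect $s^k$ again. This paper shows that the expectation is wrong and finds the correct exponent. It makes four contributions.

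First, we show that a marginal rank statistic recovers the active set from $O(s^\kappa\log d)$ observations. The regressors are i.i.d., with infinite support and with all moments or Pareto tails. The active coefficients are of comparable size and satisfy a non-cancellation condition. The response law is smooth and fixed. The statistic has no tuning parameter.

Second, we prove that $\kappa$ cannot be improved by statistical query algorithms or low-degree tests, when $s^2\le d^{1-\delta}$ and the response density is regular. Within these classes, searching over interactions of any fixed order does not improve on the exponent of marginal screening.

Third, we give an explicit estimator of the index that is consistent at the same sample size, up to logarithms. It requires a known regressor law with a sub-exponential score.

Fourth, we extend the heavy-tail upper bound to regressors with an arbitrarily dependent, lighter-tailed component. For independent symmetric regressors with tail index below two and coefficients of equal size, $O(s\log d)$ observations suffice. For binary responses and $s\le d^{1-\delta}$, no procedure of any computational cost needs fewer, up to a constant.

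The heavy-tail mechanism is related to an idea of Cornacchia, Mikulincer, and Mossel (2025), who show that randomly shifting the mean of normal regressors makes hard links easy. Here nothing is perturbed. Rare large values of a single regressor supply the shift, and their frequency sets the price. Gnecco et al. (2021) use extremes in a similar spirit for causal discovery.

Section 2 describes the procedures and Section 3 states the main theorems. Section 4 treats dependent regressors, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

*Notation.* $Z$ is standard normal, and $H_i$ is the monic Hermite polynomial of degree $i$ for its law. For a vector, $\|\cdot\|$ is the Euclidean norm, and for a matrix it is the operator norm. We write $\ell=\log(nd)$. Positive constants $c,C$ may change between appearances. They depend on the fixed laws and constants in the statements, but not on $n$, $d$ or $s$.

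## 2. METHODOLOGY

### 2.1. The Model and Its Exponent

We observe $n$ independent copies $(\mathbf x_t,y_t)$ of $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$, where
$$P(y\le a\mid\mathbf x)=g_a(u),\qquad u=\boldsymbol\theta'\mathbf x,\qquad a\in\mathbb R. \tag{2.1}$$
This covers binary choice, and $y=g(u)+\epsilon$ with independent errors. The active set is $S=\{j:\theta_j\ne0\}$, and $s=|S|$. The response law $(g_a)$ does not change with $s$.

Until Section 4, the coordinates $x_j$ are i.i.d. with law $F$ and tail index $\alpha$, as specified in Assumption 3.1. Define
$$\mathcal I=\{i\ge1:E[H_i(Z)g_a(Z)]\neq0\text{ for some }a\},\qquad k=\min\mathcal I,$$
$$r=\min\{i:3\le i<\alpha,\ EH_i(x_1)\ne0\},$$
with $r=\infty$ if there is no such $i$. Thus $k$ is the generative exponent, and $r$ is the order of the first cumulant at which $F$ differs from the normal law. Put
$$\nu=\min_{i\in\mathcal I}\Big(i-2\Big\lfloor\frac{i-1}r\Big\rfloor\Big),\qquad \kappa=\min(\nu,\alpha/2). \tag{2.2}$$

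The two terms of $\kappa$ come from two ranges of an active regressor. We have
$$P(y\le a\mid x_j=x)=G_j(\theta_jx),\qquad G_j(z)=Eg_a(u-\theta_jx_j+z). \tag{2.3}$$

For ordinary values of $x$, the argument $\theta_jx$ has order $s^{-1/2}$. Under normality, Hermite order $i$ therefore contributes $s^{-i/2}$, as in the addition formula used by Dong and Tu (2024, Lemma A.1). A non-normal cumulant supplies $r$ of these $i$ orders at cost $\sum_j\theta_j^r\asymp s\cdot s^{-r/2}$. Each use gains a factor $s$, and at least one order must be left for $x_j$. This gives $\nu$.

For values of $x$ of order $\sqrt s$, the index moves by a constant, which is visible whatever $k$ is. Such values have probability of order $s^{-\alpha/2}$.

### 2.2. The Screening Procedure

Let $\widehat F$ be the empirical distribution function of the responses. For an interval $J$, let $N_j(J)$ count the observations with $x_{tj}\in J$, and let $\widehat F_{j,J}$ be the empirical distribution function of their responses. Define
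$$V_j=\max_{J:\,N_j(J)\ge1}\ \max_a\ N_j(J)\{\widehat F_{j,J}(a)-\widehat F(a)\}^2,\qquad \widehat S=\{j:V_j>2\ell\}. \tag{2.4}$$
This takes $O(n^3d)$ operations and uses only ranks. It is a relative of the Kolmogorov filter of Mai and Zou (2015). The weight $N_j(J)$ allows a short run of extreme observations to trigger selection.

### 2.3. Recovery of the Index Vector

For this step only, suppose that $F$ is known and has density $f$ and score $\psi=-f'/f$. Let $M$ be the power of two in $[\log n,2\log n)$. Cut the regressor axis at the points $\sinh(i/M)$ and the response axis at the points $i/M$, for integers $|i|\le M^2$. Call the resulting right-closed cells $J$ and $K$, respectively.

Form a vector $\mathbf w_t$ in blocks. Block $0$ has entries $1\{y_t\in K\}$. Block $j\in\widehat S$ has entries
$$1\{y_t\in K\}\,\frac{1\{x_{tj}\in J\}-F(J)}{\sqrt{F(J)+1/n}}.$$
Let $\boldsymbol\psi_t=(\psi(x_{tj}))_{j\in\widehat S}$. Obtain $\widehat A$ from $n^{-1}\sum_t\mathbf w_t\boldsymbol\psi_t'$ by setting block $j$ of column $j$ to zero, for every $j$. The estimator $\widehat{\boldsymbol\theta}$ is the leading right singular vector of $\widehat A$, padded with zeros outside $\widehat S$.

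As in Dong and Tu (2024), the index is read from blocks of coefficients proportional to it, so no starting value is needed. The proportionality comes from the score identity used by Stoker (1986) and Yang, Balasubramanian, and Liu (2017).

## 3. ASYMPTOTIC THEORY

### 3.1. Assumptions

**Assumption 3.1.** The regressors are i.i.d. with a fixed law $F$ that has mean zero, variance one and infinite support. Either all moments of $F$ are finite, and we set $\alpha=\infty$, or $t^\alpha P(\pm x_1>t)\to a_\pm$ as $t\to\infty$, where $2<\alpha<\infty$ and $0<a_++a_-<\infty$.

**Assumption 3.2.** For a constant $B\ge1$:

(a) $\|\boldsymbol\theta\|=1$ and $B^{-1}\le\sqrt s|\theta_j|\le B$ for $j\in S$;

(b) if $r<\infty$, then $|\sum_j\theta_j^r|\ge B^{-1}s^{1-r/2}$.

By Jensen's inequality, (b) is automatic when $r$ is even or the active coefficients share a sign.

**Assumption 3.3.**

(a) Every $g_a$ has bounded derivatives of all orders, and some $g_a$ is not constant.

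(b) Given $u$, the response has a density $p(y\mid u)$ with respect to a $\sigma$-finite measure $\lambda$, infinitely differentiable in $u$. With $p_*(y)=\inf_{|u|\le2}p(y\mid u)>0$,
$$\int\sup_u|\partial_u^mp(y\mid u)|^2\,\frac{d\lambda(y)}{p_*(y)}<\infty\qquad\text{for all }m\ge0.$$

Part (a) makes $\mathcal I$ nonempty. With normal errors, it holds for all five simulated links of Dong and Tu (2024). Part (b) is used only in Theorem 3.2. It holds if $g$ and all its derivatives are bounded and either $y=g(u)+\epsilon$ with normal $\epsilon$, or $y$ is binary with success probability $g(u)\in(0,1)$.

### 3.2. Asymptotic Properties

**THEOREM 3.1.** *Let Assumptions 3.1, 3.2 and 3.3(a) hold. There is a constant $C$ such that, for all large $s$, all $d\ge s$ and all $n\ge Cs^\kappa\log d$,*
$$P(\widehat S=S)\ge1-\frac3{nd}.$$

For the converse we use the statistical query model of Feldman et al. (2017). An algorithm adaptively submits functions $\phi(\mathbf x,y)\in[0,1]$. If $\phi$ has mean $\bar\phi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within
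$$\max\Big\{1/n,\ \sqrt{\bar\phi(1-\bar\phi)/n}\Big\}$$
of $\bar\phi$. This is the accuracy of an average of $n$ observations.

Fix a vector satisfying Assumption 3.2(a), and let $\boldsymbol\theta$ be a uniformly random permutation of its $d$ coordinates. Let $P_0$ be the law under which $\mathbf x$ and $y$ keep their marginal laws but are independent. Put $n_*=s^\kappa$, except that $n_*=s^\kappa/\log s$ when $\alpha=2\nu$.

**THEOREM 3.2.** *Let Assumptions 3.1, 3.2(a) and 3.3 hold, let $s^2\le d^{1-\delta}$ for a fixed $\delta>0$, and let $s$ be large. Suppose that everything except the permutation is known.*

1. *For each $Q>0$ there is $c>0$ with the following property. If $n\le cn_*$, there is a valid $\mathrm{VSTAT}(n)$ oracle such that any algorithm making at most $d^Q$ queries, and returning a set $\widetilde S$ of at most $d/2$ indices and a unit vector $\widetilde{\boldsymbol\theta}$, satisfies*
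$$P(S\subset\widetilde S)\le2^{-s}+\frac2d,\qquad E(\widetilde{\boldsymbol\theta}'\boldsymbol\theta)^2\le\frac{s+2}d.$$

2. *Let $\Psi$ be a sum of functions, each square integrable under $P_0$ and depending on at most $D$ observations. If $n\le cn_*/D^C$, then*
$$(E\Psi-E_0\Psi)^2\le16\,\frac{s^2}d\,\mathrm{Var}_0(\Psi).$$

3. *For each $\varepsilon>0$ there is $C$ such that, if $n\ge Cs\log d$, the maximum likelihood estimator over all permutations satisfies $|\widetilde{\boldsymbol\theta}'\boldsymbol\theta|\ge1-\varepsilon$ with probability at least $1-1/d$.*

Part 1 says that, below the threshold, a statistical query algorithm cannot safely discard even half of the regressors. Part 2 covers polynomials of degree $D$ in arbitrary transformations of the individual observations, the class studied by Brennan et al. (2021). Part 3 shows that the barrier is computational when $\kappa>1$. As in the normal case, these are lower bounds for broad classes of algorithms and not for all polynomial-time algorithms.

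**COROLLARY 3.1.** *Let $F$ satisfy Assumption 3.1, and consider response laws satisfying Assumption 3.3.*

1. *We always have $\kappa\le k$, with equality for normal $F$. For every other $F$, $\kappa<k$ once $k$ is large enough.*
2. *The supremum of $\kappa$ over response laws is $\alpha/2$.*

So, within this class, normal regressors are the hardest case. One power of $s$ serves every response law exactly when the tails are of Pareto type. The constant in front of that power depends on the response law.

**THEOREM 3.3.** *In addition to the conditions of Theorem 3.1, let $F$ be known, with a density that is absolutely continuous on $\mathbb R$ and $E\exp(c_0|\psi(x_1)|)<\infty$ for some $c_0>0$. With probability tending to one as $s\to\infty$,*
$$\min_\pm\|\widehat{\boldsymbol\theta}\pm\boldsymbol\theta\|\le C\Big(s^{-1/2}+(\log n)^4\sqrt{s^\kappa/n}\Big).$$

Under the conditions of Theorem 3.2, the exponent $\kappa$ is therefore also the statistical query exponent below which consistent estimation fails. Theorem 3.3 permits $d=s$ as well. There $\kappa$ can be smaller than the exponent $k/2$ found for normal regressors and an arbitrary direction, although we do not claim that it is optimal in that case.

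## 4. SCREENING WITH DEPENDENT HEAVY-TAILED REGRESSORS

With dependent regressors, marginal statistics usually confuse active variables with their inactive correlates. In the tails this problem can disappear, because an extreme value of one regressor says almost nothing about the others. The following condition replaces Assumptions 3.1–3.3. Limits are taken as $n\to\infty$.

**Assumption 4.1.** Model (2.1) holds, and:

(a) $\mathbf x=\mathbf v+\boldsymbol\xi$, where $\boldsymbol\xi$ is independent of $\mathbf v$ and has i.i.d. coordinates from a fixed continuous law. For some $\alpha>0$, $t^\alpha P(\pm\xi_1>t)\to a_\pm\in(0,\infty)$ and $\sup_{n,j}t^\alpha P(|v_j|>t)\to0$ as $t\to\infty$.

(b) $\max_j|\theta_j|\to0$, and $u$ converges in law to a variable $U$ whose characteristic function has no real zero.

(c) Some $g_a$ is continuous and not constant.

The dependence within $\mathbf v$ is otherwise unrestricted. For example, $\mathbf v$ may follow a normal factor model in which the variance of $\boldsymbol\theta'\mathbf v$ converges. Normal and stable limits satisfy (b).

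Let $\widehat F^+_{j,N}$ and $\widehat F^-_{j,N}$ be the empirical distribution functions of the responses at the $N$ largest and the $N$ smallest values of regressor $j$. Choose $\varepsilon_n\to0$ with $\max_j|\theta_j|^\alpha=o(\varepsilon_n)$, and put
$$R_j=\max_\pm\ \max_{1\le N\le n\varepsilon_n}\Big\{\sup_a|\widehat F^\pm_{j,N}(a)-\widehat F(a)|-\sqrt{2\ell/N}\Big\}.$$

**THEOREM 4.1.** *Let Assumption 4.1 hold, and write $\theta_{\min}=\min_{j\in S}|\theta_j|$. There are constants $c,C$ such that, if $n\ge C\theta_{\min}^{-\alpha}\log(nd)$, then*
$$P\Big(\max_{j\notin S}R_j<c<\min_{j\in S}R_j\Big)\to1.$$

**COROLLARY 4.1.** *Let Assumptions 4.1(a) and (c) hold with $\mathbf v=\mathbf 0$, symmetric $\xi_1$ and $\alpha<2$. Let $|\theta_j|=s^{-1/\alpha}$ on $S$, with $s\to\infty$. If $n\ge Cs\log d$, the $s$ largest values of $R_j$ identify $S$ with probability tending to one. If $y$ is binary, any procedure that identifies every such $S$ with probability at least $1/2$ needs $n\ge s\log_2(d/s)-1$.*

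In this infinite-variance setting, with binary responses and $s\le d^{1-\delta}$, computation costs only a constant factor in sample size.

## 5. EXAMPLES

Table 1 evaluates (2.2) for response laws that are even in $u$. The entries are calculated from the formula and are not simulation results.

**TABLE 1.** The exponent $\kappa$ for standardized regressors.

| Regressor law | $r$ | $\alpha$ | $k=2$ | $k=4$ | $k=6$ | $k=8$ | $k=10$ |
|---|---|---|---|---|---|---|---|
| Normal | $\infty$ | $\infty$ | 2 | 4 | 6 | 8 | 10 |
| Uniform, logistic, Laplace | 4 | $\infty$ | 2 | 4 | 4 | 6 | 6 |
| Exponential, Poisson | 3 | $\infty$ | 2 | 2 | 4 | 4 | 4 |
| Student $t_5$ | 4 | 5 | 2 | 2.5 | 2.5 | 2.5 | 2.5 |
| Student $t_3$ | $\infty$ | 3 | 1.5 | 1.5 | 1.5 | 1.5 | 1.5 |

For a concrete case, take $y=u^2\exp(-u^2)+\epsilon$ with normal errors and equal positive coefficients. This link has $k=4$ (Damian et al., 2024). Normal noise does not change $k$, because Gaussian convolution is injective. The threshold is $s^4$ for normal regressors, $s^2$ for exponential regressors and $s^{3/2}$ for $t_3$ regressors. The index has the same limiting law in all three cases.

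For sparse phase retrieval, $y=u^2+\epsilon$ with normal errors, Theorem 3.1 gives exact selection from $O(s^{3/2}\log d)$ observations under $t_3$ regressors. Assumption 3.3(b) fails for this link, so no matching lower bound is claimed.

## 6. CONCLUSION

Under the assumptions of Section 3, the regressor law affects the screening exponent only through its first non-normal cumulant and its tail index. Marginal screening attains that exponent. When $\alpha/2<\nu$, the gain comes from the largest regressor values, which are the ones that trimming and Gaussian weighting suppress.

Several questions are left open. The formula (2.2) concerns a fixed response law, and the cumulant gain need not survive if that law is tuned to $s$ and $F$. Sharp exponents for $s>\sqrt d$, and for coefficients of very different sizes, are not determined here. It would also be useful to remove the known score from Theorem 3.3.

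## APPENDIX

### A. Auxiliary Lemmas

Assumptions 3.1, 3.2(a) and 3.3(a) hold throughout this part. Fix a noninteger $\beta$ with $\kappa+1<\beta<\alpha$, and with $\beta>r$ if $r<\infty$. This is possible because $\alpha>2$. Note that $\beta>2$, since $\kappa\ge1$.

Let $i_*$ be the smallest minimizer in the definition of $\nu$. Put $q_*=\lfloor(i_*-1)/r\rfloor$ and $m_*=i_*-q_*r$, with $m_*=i_*$ if $r=\infty$. Then $1\le m_*\le\nu$ and $q_*\le\nu$. For $T\subset S$, write $u_{-T}=\sum_{j\in S\setminus T}\theta_jx_j$.

**LEMMA A.1.** *Let $\phi$ map $\mathbb R$ into a Hilbert space, and let $\phi$ and all its derivatives be bounded. Put $c_i=E\phi^{(i)}(Z)=E[H_i(Z)\phi(Z)]$, and suppose that $c_i=0$ for every $i\ge1$ outside $\mathcal I$. For nonempty $T\subset S$, put $\mu_{m,T}=E\phi^{(m)}(u_{-T})$.*

1. *For each fixed $m\ge1$,*
$$s^{-m/2}\|\mu_{m,T}\|\le C|T|^C\big(s^{-\nu/2}+s^{(1-\beta)/2}\big).$$
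2. *If Assumption 3.2(b) holds, $\nu\le\alpha/2$, $c_{i_*}\ne0$ and $|T|=1$, then $s^{-m_*/2}\|\mu_{m_*,T}\|\ge cs^{-\nu/2}$ for large $s$.*

**Proof.** We use the operator expansion of Bergström (1951). Let $\partial$ denote differentiation, let $b_i=EH_i(x_1)/i!$, and define
$$A_j\phi=E\phi(\cdot+\theta_jx_j),\qquad \Gamma_j\phi=E\phi(\cdot+\theta_jZ),\qquad B_j=\sum_{r\le i<\beta}b_i\theta_j^i\partial^i.$$
These operators commute, and $A_j$ and $\Gamma_j$ are contractions in the supremum norm. We call an operator $O(t)$ if its output is bounded by $Ct$ times the supremum norms of a fixed number of derivatives of its input.

The formal series $\sum_iE[x_1^i]t^i/i!$ and $\exp(t^2/2)\sum_ib_it^i$ agree through order $\lfloor\beta\rfloor$. Also $b_0=1$, and $b_i=0$ for $1\le i<\min(r,\beta)$. Since $E|x_1|^\beta<\infty$, Taylor's theorem gives
$$\Delta_j:=A_j-\Gamma_j=\Gamma_jB_j+O(s^{-\beta/2}).$$
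In particular $\Delta_j=O(s^{-\gamma/2})$, where $\gamma=\min(3,\beta)>2$.

Fix an integer $N>\nu+\beta$ with $N(\gamma-2)\ge\beta-2$. Expand $\prod_{j\in S\setminus T}(\Gamma_j+\Delta_j)$. Group the terms with at least $N$ factors $\Delta_j$ according to the $N$ smallest indices of those factors. Each group sums to a product of $N$ operators $\Delta_j$ and of contractions. The groups therefore total $O(s^{N(1-\gamma/2)})=O(s^{1-\beta/2})$.

In the terms with $q<N$ factors $\Delta_j$, replace each such factor by $\Gamma_jB_j$. For $q\ge1$ the total error is $O(s^{q-\beta/2-(q-1)\gamma/2})=O(s^{1-\beta/2})$.

The product of all the $\Gamma_j$ is Gaussian smoothing with variance $1-\omega$, where $\omega=\sum_{j\in T}\theta_j^2\le B^2|T|/s$. By the heat equation,
$$E\phi^{(i)}(\sqrt{1-\omega}\,Z)=\sum_{h<N}\frac{(-\omega/2)^h}{h!}\,c_{i+2h}+O(\omega^N).$$
Combining these steps,
$$\mu_{m,T}=\sum_{q,h<N}\ \sum_{r\le i_1,\dots,i_q<\beta}c_i\,\frac{(-\omega/2)^h}{h!}\sum_{j_1<\dots<j_q}\ \prod_{l=1}^qb_{i_l}\theta_{j_l}^{i_l}+O\big(|T|^Ns^{1-\beta/2}\big), \tag{A.1}$$
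where $i=m+2h+i_1+\dots+i_q$ and the $j_l$ lie in $S\setminus T$.

After multiplication by $s^{-m/2}$, the term indexed by $(q,h,i_1,\dots,i_q)$ is $O(|T|^hs^{-(i-2q)/2})$. It vanishes unless $i\in\mathcal I$. Since $q\le\lfloor(i-1)/r\rfloor$, every nonzero term has $i-2q\ge\nu$. This proves part 1.

For part 2, take $m=m_*$. The remainder is negligible because $\beta>\kappa+1=\nu+1$. Terms with $i-2q\ge\nu+1$ are also negligible. Consider a nonzero term with $i-2q=\nu$.

If $r=\infty$, then $q=0$, $i=i_*$ and $h=0$, so the term is $c_{i_*}$ and the claim follows.

If $r<\infty$, then $i$ is a minimizer in (2.2), so $2(q-q_*)=i-i_*\ge0$. On the other hand, $i\ge m_*+qr$ gives $i-i_*\ge r(q-q_*)$. As $r\ge3$, this forces $q=q_*$ and $i=i_*$, and then $h=0$ and all $i_l=r$. There is thus exactly one leading term, namely
$$c_{i_*}b_r^{q_*}\Big\{\frac1{q_*!}\Big(\sum_j\theta_j^r\Big)^{q_*}+O\big(s^{q_*-1-q_*r/2}\big)\Big\}.$$
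By Assumption 3.2(b), its norm is at least $cs^{q_*-q_*r/2}=cs^{(m_*-\nu)/2}$. □

Define
$$(\pi_s,\ \eta_s,\ \eta_s')=\begin{cases}(1,\ s^{-\nu/2},\ s^{(1-\nu)/2})&\text{if }\nu\le\alpha/2,\\ (s^{-\alpha/2},\ 1,\ 1)&\text{if }\nu>\alpha/2.\end{cases}$$
In both cases $\pi_s\eta_s^2=s^{-\kappa}$.

**LEMMA A.2.** *Let Assumption 3.2(b) hold. There is a dyadic rational $a$ such that, for large $s$ and each $j\in S$, the function $G_j$ in (2.3) admits bounded intervals $J_1,J_2,J_3\subset[-C\sqrt s,C\sqrt s]$ with the following properties.*

1. *Each interval, and the middle half of $J_3$, has $F$-probability between $c\pi_s$ and $C\pi_s$.*
2. *$G_j(\theta_jx)-G_j(\theta_jx')\ge c\eta_s$ for all $x\in J_1$ and $x'\in J_2$.*
3. *For $x\in J_3$, $G_j'(\theta_jx)$ has constant sign and modulus at least $c\eta_s'$.*

**Proof.** The map $a\mapsto E[H_{i_*}(Z)g_a(Z)]$ is right-continuous and not identically zero. Choose a dyadic rational $a$ at which it is nonzero.

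Suppose first that $\nu\le\alpha/2$. Apply Lemma A.1 to $g_a$, and put
$$P_j(x)=s^{\nu/2}\sum_{m=1}^\nu\mu_{m,\{j\}}\frac{(\theta_jx)^m}{m!}.$$
The coefficients of $P_j$ are bounded, and that of $x^{m_*}$ is bounded away from zero. Uniformly on bounded sets,
$$s^{\nu/2}\{G_j(\theta_jx)-G_j(0)\}=P_j(x)+O(s^{-1/2}),\qquad s^{\nu/2}\theta_jG_j'(\theta_jx)=P_j'(x)+O(s^{-1/2}).$$
Fix $\nu+1$ distinct points in the support of $F$. By equivalence of norms on polynomials, two of the values of $P_j$ at these points differ by at least $c$, and $|P_j'|\ge c$ at one of them. Sufficiently small symmetric neighborhoods of these points, of fixed radius, have the required properties.

Now suppose that $\nu>\alpha/2$. The function $G(z)=Eg_a(Z+z)$ is real analytic and not constant. Hence each open half-line contains a compact interval, of positive length, on which $G'$ has no zero. By the Lindeberg central limit theorem and equicontinuity, $G_j'\to G'$ uniformly on compact sets and in $j$.

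Choose the interval $I$, among these two, for which $J_3=\theta_j^{-1}I$ lies in a tail with $a_\pm>0$. Let $J_1$ and $J_2$ be the outer thirds of $J_3$, suitably ordered. Assumption 3.1 gives property 1, and the lower bound on $|G_j'|$ over $I$ gives properties 2 and 3. □

Under Assumption 3.3(b), put $\bar p(y)=Ep(y\mid u)$ and $L_{\boldsymbol\theta}=p(y\mid\boldsymbol\theta'\mathbf x)/\bar p(y)$. This is the likelihood ratio with respect to $P_0$.

**LEMMA A.3.** *Let Assumption 3.3(b) hold. Let $\boldsymbol\vartheta$ be a permutation of $\boldsymbol\theta$, and let $T$ be the intersection of their supports. Then*
$$\chi(\boldsymbol\theta,\boldsymbol\vartheta):=E_0(L_{\boldsymbol\theta}-1)(L_{\boldsymbol\vartheta}-1)$$
*satisfies $|\chi|\le C_1|T|^{C_1}/n_*$ for a constant $C_1\ge1$.*

**Proof.** We have
$$\chi=\int\mathrm{Cov}\{p(y\mid\boldsymbol\theta'\mathbf x),\ p(y\mid\boldsymbol\vartheta'\mathbf x)\}\,\frac{d\lambda(y)}{\bar p(y)}.$$
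The two indexes are independent given $(x_j)_{j\in T}$, so each density may be replaced by its conditional expectation. In particular, $\chi=0$ if $T$ is empty. Chebyshev's inequality gives $\bar p\ge3p_*/4$.

Regard $\phi(u)=p(\cdot\mid u)$ as a function with values in $L^2(\lambda/p_*)\subset L^1(\lambda)$. By Assumption 3.3(b), it is bounded with bounded derivatives. Its coefficient $c_i$ integrates over $(-\infty,a]$ to $E[H_i(Z)g_a(Z)]$, so $c_i=0$ for $i\ge1$ outside $\mathcal I$. Thus Lemma A.1 applies.

Put $\Phi(z)=E\phi(u_{-T}+z)$ and $W=\sum_{j\in T}\theta_jx_j$. By the Cauchy–Schwarz inequality, it suffices to bound $E\|\Phi(W)-\Phi(0)\|^2$, since the same argument applies to $\boldsymbol\vartheta$.

Let $m_0=\lfloor\kappa\rfloor+1$ and $\bar W=\min(|W|,1)$. Taylor's theorem and the boundedness of $\Phi$ give
$$\|\Phi(W)-\Phi(0)\|\le\sum_{1\le m<m_0}\|\mu_{m,T}\|\bar W^m+C\bar W^{m_0}.$$
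Moreover, $E\bar W^{2m}\le C|T|^{2m+1}\tau_m$, where $\tau_m=E\min(|x_1|/\sqrt s,1)^{2m}$. Integrating the tail shows that $\tau_m\le Cs^{-\min(m,\alpha/2)}$, with an extra factor $\log s$ if $2m=\alpha$. Since $m_0>\kappa$, we get $\tau_{m_0}\le Cs^{-\kappa}$.

For $m<m_0$ we have $m\le\alpha/2$, so Lemma A.1 gives
$$\|\mu_{m,T}\|^2\tau_m\le C|T|^C(s^{-\nu}+s^{1-\beta}),$$
again with a factor $\log s$ if $2m=\alpha$. In that case $\kappa=\alpha/2$. Since $\beta-1>\kappa$, the logarithm is absorbed unless $\nu=\alpha/2$ too. This is the exception in the definition of $n_*$. □

### B. Proofs of the Main Results

**Proof of Theorem 3.1.** We use Hoeffding's (1963) inequality. An average of $N$ variables in $[0,1]$, drawn independently or without replacement, differs from its mean by more than $t$ with probability at most $2\exp(-2Nt^2)$.

Let $j\notin S$. Column $j$ is independent of the responses. Given that column and the multiset of responses, the responses with $x_{tj}\in J$ form a sample without replacement. There are at most $n^3$ relevant pairs $(J,a)$. Hence the probability that any inactive regressor is selected is at most $2n^3d\exp(-4\ell)\le2/(nd)$.

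Let $j\in S$. By Lemma A.2, one of $J_1,J_2$, which we call $J$, satisfies $\pi\Delta^2\ge cs^{-\kappa}$, where
$$\pi=F(J),\qquad \Delta=P(y\le a\mid x_j\in J)-P(y\le a).$$
By the Chernoff and Hoeffding bounds, except with probability $5\exp(-n\pi\Delta^2/16)$, we have $N_j(J)\ge n\pi/2$, and both $\widehat F_{j,J}(a)$ and $\widehat F(a)$ lie within $|\Delta|/4$ of their population values. On this event, $V_j\ge n\pi\Delta^2/8$.

Since $s\le d$, the condition $n\ge Cs^\kappa\log d$ with $C$ large implies $n\pi\Delta^2\ge48\ell$. Thus $V_j>2\ell$ except with probability $5(nd)^{-3}$. A union bound completes the proof. □

**Proof of Theorem 3.2.** Let $\boldsymbol\theta$ and $\boldsymbol\vartheta$ be independent random permutations. Their overlap satisfies
$$P(|T|\ge i)\le\binom si\Big(\frac sd\Big)^i\le\frac{(s^2/d)^i}{i!}. \tag{B.1}$$

*Part 1.* Let $\mathcal A$ be a set of permutations of probability at least $d^{-Q-1}$, and put $i_0=\lceil(C_1+2Q+2)/\delta\rceil$. By Lemma A.3 and (B.1),
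$$E[\chi\mid\boldsymbol\theta,\boldsymbol\vartheta\in\mathcal A]\le\frac{C_1}{n_*}\big(i_0^{C_1}+s^{C_1}d^{2Q+2-\delta i_0}\big)\le\frac{C_2}{n_*}. \tag{B.2}$$

The oracle answers $E_0\phi$ whenever that answer is valid, and gives the true mean otherwise. Fix a query $\phi$, and put $\Delta_{\boldsymbol\theta}=E_{\boldsymbol\theta}\phi-E_0\phi$. If the answer $E_0\phi$ is invalid, then
$$\mathrm{Var}_0\phi\le E_0\phi\,(1-E_0\phi)\le E_{\boldsymbol\theta}\phi\,(1-E_{\boldsymbol\theta}\phi)+|\Delta_{\boldsymbol\theta}|<2n\Delta_{\boldsymbol\theta}^2.$$
This cannot happen if $\mathrm{Var}_0\phi=0$, because then $\Delta_{\boldsymbol\theta}=0$.

Let $\mathcal A$ consist of the permutations for which the answer is invalid and $\Delta_{\boldsymbol\theta}>0$. Since $\Delta_{\boldsymbol\theta}=E_0(\phi-E_0\phi)(L_{\boldsymbol\theta}-1)$, averaging over a nonempty $\mathcal A$ and applying the Cauchy–Schwarz inequality gives
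$$\frac1{2n}<E[\chi\mid\boldsymbol\theta,\boldsymbol\vartheta\in\mathcal A].$$
If $n\le n_*/(2C_2)$, then (B.2) shows that $\mathcal A$ has probability below $d^{-Q-1}$. The same holds for $\Delta_{\boldsymbol\theta}<0$.

Fix the internal randomness of the algorithm and run it with the answers $E_0\phi$. Its queries and output then do not depend on $\boldsymbol\theta$. This run coincides with the actual run except with probability $2/d$. For a fixed output, $P(S\subset\widetilde S)\le2^{-s}$ and
$$E(\widetilde{\boldsymbol\theta}'\boldsymbol\theta)^2\le E\sum_{j\in S}\widetilde\theta_j^2=s/d.$$
Part 1 follows.

*Part 2.* The likelihood ratio of the sample, averaged over $\boldsymbol\theta$, is
$$\sum_{R\subset\{1,\dots,n\}}E\prod_{t\in R}\{L_{\boldsymbol\theta}(\mathbf x_t,y_t)-1\},$$
where the expectation is over $\boldsymbol\theta$ only. Under $P_0$ the summands are orthogonal, with squared norms $E\chi^{|R|}$. Those with $|R|>D$ are orthogonal to $\Psi$. Therefore
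$$(E\Psi-E_0\Psi)^2\le\mathrm{Var}_0(\Psi)\sum_{h=1}^Dn^hE|\chi|^h.$$
The inequality $i^b\le b^b\exp(i)$ and (B.1) give $E|T|^b\le16b^bs^2/d$ for $b\ge1$. By Lemma A.3, the last sum is at most
$$\frac{16s^2}d\sum_{h\ge1}\Big\{\frac{C_1n(C_1D)^{C_1}}{n_*}\Big\}^h.$$
The series is at most one under the stated condition on $n$.

*Part 3.* Choose a nonconstant $g_a$, with Hermite coefficients $c_i$. Let two permutations have inner product $\rho$ with $|\rho|\le1-\varepsilon$. By the bivariate Lindeberg theorem, uniformly over such pairs,
$$E\{g_a(\boldsymbol\theta'\mathbf x)-g_a(\boldsymbol\vartheta'\mathbf x)\}^2=2\sum_{i\ge1}\frac{c_i^2}{i!}(1-\rho^i)+o(1)\ge c.$$
The two laws of $(\mathbf x,y)$ are therefore at total variation distance at least $c$, and their Hellinger affinity is at most $\exp(-c')$. By Markov's inequality for the square root of the likelihood ratio, $\boldsymbol\vartheta$ has likelihood at least that of the true $\boldsymbol\theta$ with probability at most $\exp(-c'n)$. There are at most $d^s$ candidates, so a union bound finishes the proof. □

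**Proof of Corollary 3.1.** Clearly $\kappa\le\nu\le k$, with equality if $r=\alpha=\infty$. In that case $F$ has the normal moments and so is normal. Otherwise, $\kappa<k$ whenever $k>\min(r,\alpha/2)$.

For part 2, note that $\nu\ge k/3$. The functionals $\phi\mapsto E[H_i(Z)\phi(Z)]$ are linearly independent on smooth compactly supported functions. Hence binary responses with success probability $1/2+\phi(u)$, for small $\phi$, realize every value of $k$. □

**Proof of Theorem 3.3.** By Theorem 3.1, it suffices to study the estimator built from $S$. We may assume $n\ge s^\kappa(\log n)^8$, since the bound is otherwise trivial.

*The mean.* Let $g_K(u)=P(y\in K\mid u)$. Obtain $\mathbf b$ from $\mathbf w$ by replacing $1\{y\in K\}$ with $g_K'(u)$ and taking expectations. Denote its blocks by $\mathbf b_0$ and $\mathbf b_j$.

Integration by parts in $x_l$ shows that every block of $E[\mathbf w\psi(x_l)]$, other than block $l$, equals $\theta_l$ times the corresponding block of $\mathbf b$. The deleted entries form a block diagonal matrix, so
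$$\|E\widehat A-\mathbf b\boldsymbol\theta_S'\|=\max_{j\in S}|\theta_j|\,\|\mathbf b_j\|\le Bs^{-1/2}\|\mathbf b\|. \tag{B.3}$$

*The signal.* Take $a$ and $J_3$ from Lemma A.2. For large $s$, $(-\infty,a]$ is a union of response cells. The union $J_4$ of the regressor cells inside $J_3$ covers the middle half of $J_3$. Hence
$$\big|E[g_a'(u)1\{x_j\in J_4\}]\big|\ge c\pi_s\eta_s'.$$
Write $1\{x_j\in J_4\}$ as $F(J_4)$ plus a sum of centered cell indicators. There are $O(M^2)$ cells on each axis, and $M^2/n\le\pi_s$. The Cauchy–Schwarz inequality gives
$$(\pi_s\eta_s')^2\le CM^2\big(\pi_s\|\mathbf b_j\|^2+\pi_s^2\|\mathbf b_0\|^2\big).$$
If $\nu\le\alpha/2$, use this for one $j$. Otherwise, sum over $j\in S$ and use $s\pi_s\le1$. In both cases,
$$\|\mathbf b\|^2\ge cs^{1-\kappa}/M^2. \tag{B.4}$$

*The noise.* Independence of the regressors and disjointness of the cells give $\|E\mathbf w\mathbf w'\|\le1$. Also, $\|\mathbf w\|^2=1+\sum_{j\in S}h(x_j)$ for a function $h$ with $0\le h\le n+1$ and $Eh(x_j)\le CM^2$. By Chernoff bounds, the event
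$$\|\mathbf w\|^2\le Cn\log^2n,\qquad \max_{j\in S}|\psi(x_j)|\le C\log n$$
fails with probability at most $n^{-20}$.

Let $X$ be $\mathbf w\boldsymbol\psi'$ multiplied by the indicator of this event. The truncation changes the mean by at most $1/n$ and, with probability tending to one, changes no observation. Since the $\psi(x_j)$ are independent and centered,
$$\|X\|\le C\sqrt{ns}\log^2n,\qquad \|EXX'\|\le Cs\log^2n,\qquad \|EX'X\|\le Cs\log^4n.$$
For the last bound, expand $\|\mathbf w\|^2$ and, in the term containing $h(x_j)$, separate coordinate $j$ of $\boldsymbol\psi$ from the others.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) concerns a sum of independent centered $d_1\times d_2$ matrices of norm at most $R$, whose two variance matrices have norm at most $\sigma^2$. It states that the sum exceeds $t$ in norm with probability at most $(d_1+d_2)\exp\{-t^2/(2\sigma^2+2Rt/3)\}$. Deleting the diagonal blocks at most doubles an operator norm. Thus, with probability tending to one,
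$$\|\widehat A-E\widehat A\|\le C\sqrt{s/n}\,\log^3n. \tag{B.5}$$

A perturbation of norm $t\|\mathbf b\|$ moves the leading right singular vector of $\mathbf b\boldsymbol\theta_S'$ by at most $Ct$, up to sign. Combining (B.3)–(B.5) proves the theorem. □

**Proof of Theorem 4.1.** We treat upper tails. Lower tails are handled in the same way.

*Population behavior.* Put $\bar F(t)=P(\xi_1>t)$. For fixed $w\ge1$, uniformly in $j$ and $n$,
$$E\Big|\frac{\bar F(wt-v_j)}{\bar F(t)}-w^{-\alpha}\Big|\to0\qquad\text{as }t\to\infty. \tag{B.6}$$
Indeed, on $\{|v_j|\le t/2\}$ the ratio is bounded and converges in probability. The complement contributes at most $2P(|v_j|>t/2)/\bar F(t)\to0$.

The numerator in (B.6) is the probability that $x_j>wt$, given $\mathbf v$ and $(\xi_l)_{l\ne j}$. It follows that $P(x_j>t)\sim\bar F(t)$. It also follows that conditioning on $x_j>t$ changes the joint law of the other regressors by $o(1)$ in total variation. Therefore
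$$\sup_{j\notin S}\ \sup_a|P(y\le a\mid x_j>t)-P(y\le a)|\to0. \tag{B.7}$$

Take $a$ as in Assumption 4.1(c). Put $G(z)=Eg_a(U+z)$ and $\bar G(z)=EG(zW)$, where $P(W>w)=w^{-\alpha}$ for $w\ge1$. Unconditionally, $u-\theta_jx_j$ converges in law to $U$, uniformly in $j$. So (B.6) shows that, given $x_j>t$, the pair $(u-\theta_jx_j,\ x_j/t)$ converges in law to an independent pair $(U,W)$ as $n,t\to\infty$. Hence, uniformly over $j\in S$ and bounded $\theta_jt$,
$$P(y\le a\mid x_j>t)-P(y\le a)=\bar G(\theta_jt)-G(0)+o(1). \tag{B.8}$$

Wiener's Tauberian theorem says that a bounded function vanishes almost everywhere if its convolution with an integrable kernel with zero-free Fourier transform vanishes. Applying it with the density of $-U-Z$, for independent $Z$, shows that $G$ is not constant. Next,
$$z^{-\alpha}\bar G(\pm z)=\alpha\int_z^\infty G(\pm w)w^{-\alpha-1}dw,\qquad z>0.$$
Differentiation shows that $\bar G$ is not identically $G(0)$. Choose $z_0\ne0$ and $c>0$ such that $|\bar G-G(0)|\ge3c$ near $z_0$.

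*Sampling error.* Given that the $(N+1)$st largest value of regressor $j$ is $t$, the responses at the $N$ larger values, taken in their original order, are i.i.d. from the law of $y$ given $x_j>t$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), their empirical distribution function is uniformly within $\sqrt{2\ell/N}$ of its mean, except with probability $2(nd)^{-4}$. With probability tending to one, this holds for all $j$, all $N$ and both tails, and $\widehat F$ has uniform error $o(1)$.

*Inactive regressors.* Choose $t_n\to\infty$ with $P(x_j>t_n)\ge3\varepsilon_n$ for all $j$. Since $n\varepsilon_n/\ell\to\infty$, Chernoff's bound shows that all the order statistics just used exceed $t_n$, with probability tending to one. By (B.7), $\max_{j\notin S}R_j\le o(1)$ on these events.

*Active regressors.* For $j\in S$, use the tail in which $\theta_jx_j$ has the sign of $z_0$, say the upper one. Put $t_0=z_0/\theta_j$ and $N=\lceil nP(x_j>t_0)\rceil$. Then $N\asymp n|\theta_j|^\alpha$, so $N\le n\varepsilon_n$ for large $n$. Moreover, $N/\ell$ exceeds any prescribed constant once $C$ is large.

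By Chernoff's bound and the tail condition, the $(N+1)$st largest value lies within any prescribed factor of $t_0$, simultaneously for all $j\in S$, with probability tending to one. Then (B.8) gives
$$R_j\ge3c-2\sqrt{2\ell/N}-o(1)>c.\qquad□$$

**Proof of Corollary 4.1.** The index converges to a symmetric stable law, whose characteristic function has no real zero. Also $\theta_{\min}^{-\alpha}=s$. Since $s\le d$, the condition $n\ge Cs\log d$ with $C$ large implies that of Theorem 4.1.

For the converse, draw $S$ uniformly and take positive coefficients. Then $S$ is independent of the regressors. Given the regressors and any internal randomness, a procedure has at most $2^n$ possible outputs. Its success probability is thus at most $2^n/\binom ds\le2^n(s/d)^s$. □
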